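# A short proof of the convergence theorem for the QMEE-based broad learning system with a fixed codebook

Claude

*Autonomous unpublished manuscript*

**Abstract** The broad learning system based on the quantized minimum error entropy criterion (BLS-QMEE) trains its output weights by a fixed-point iteration. Zhang, Liu and Chen showed that, for a fixed quantization codebook and positive regularization, the iteration map is a contraction of a given $l_1$-ball once the kernel bandwidth exceeds two explicit thresholds. Their proof differentiates a matrix inverse and estimates the resulting pieces separately. This paper gives a shorter proof with the same thresholds. The map is a weighted ridge fit, and each of its partial derivatives is a ridge fit with the same weights. One inequality for such fits therefore gives both conclusions of the theorem. A two-sample example shows that convergence can fail if the codebook is recomputed at every step.

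**Keywords** broad learning system, quantized minimum error entropy, fixed-point iteration, ridge regression, convergence

## 1 Introduction

The broad learning system (BLS) [1] generates its hidden features at random and fits only the output layer. To make this fit resistant to outliers, Zhang, Liu and Chen [2] replaced the squared loss by a version of the quantized minimum error entropy (QMEE) criterion [3]. The output weights are then computed by an iteration $w_t=f(w_{t-1})$. The main theorem of [2] gives bandwidths for which $f$ maps an $l_1$-ball into itself and has a Jacobian of norm less than one there. Both the Jacobian and the thresholds in that theorem treat the codebook as fixed.

Theorems of this form go back to Chen et al. [4] for the maximum correntropy criterion (MCC) and to Zhang et al. [5] for the minimum error entropy (MEE) criterion. They have since been adapted to several robust Kalman filters [6–8]. The proof in [2] follows the scheme of [4, 5], and I know of no simpler one in the literature. It writes $f$ as an inverse matrix times a vector and bounds the two factors. It then differentiates the product, splits the derivative into two sums, bounds each sum, and recombines the four estimates.

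The proof below works with the normal equation of $f$. Differentiating this equation reproduces it with new targets, so the estimate for $f$ is also the estimate for its derivatives. The tools are classical. That the derivative of a least squares fit with respect to its weights is given by its residuals is well known in regression diagnostics [9, 10]. Testing an equation against its own solution is the standard coercivity argument. The eigenvalue bound and the thresholds are taken from [2, 4, 5]. This paper contributes the following.

(1) Theorem 1 of [2] is proved, with its original constants, by applying one inequality twice. No inverse matrix is differentiated or estimated, and the Jacobian is not split.

(2) An example shows that the resulting convergence guarantee needs the codebook to be fixed.

Section 2 recalls the iteration, Section 3 proves the theorem, Section 4 gives the example, and Section 5 concludes.

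## 2 Brief review of BLS-QMEE

Let $a_1,\dots,a_N$ be the feature rows, $y_1,\dots,y_N$ the targets, and $w\in\mathbb R^D$ the output weights. A *codebook* consists of $L$ pairs $(a_{c_j},y_{c_j})$ with counts $s_j>0$. Each pair is either a training sample or the auxiliary zero code $(0,0)$.

Use one index $\ell=(i,j)$ for the double sums of [2], and put

$$
u_\ell=(a_i-a_{c_j})^{\mathrm T},\qquad b_\ell=y_i-y_{c_j},\qquad s_\ell=s_j,\qquad e_\ell(w)=b_\ell-u_\ell^{\mathrm T}w .
$$

For a bandwidth $\sigma>0$ and a regularization coefficient $\lambda>0$, put

$$
g_\ell=s_\ell\exp\!\Big(-\frac{e_\ell(w)^2}{2\sigma^2}\Big),\qquad \mu=2\sqrt{2\pi}\,\lambda N^2\sigma^3 .
$$

The iteration map is

$$
f(w)=\Big[\sum_\ell g_\ell u_\ell u_\ell^{\mathrm T}+\mu I\Big]^{-1}\sum_\ell g_\ell b_\ell u_\ell . \tag{1}
$$

This is the map $[R+\lambda'I]^{-1}P$ of [2, Eqs. (14)–(16)], with $R+\lambda'I$ and $P$ both multiplied by $\sqrt{2\pi}\sigma$. The matrix is positive definite, so $f$ is smooth.

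Given real numbers $t_\ell$, call the unique solution $x$ of the ridge normal equation

$$
\sum_\ell g_\ell\,(t_\ell-u_\ell^{\mathrm T}x)\,u_\ell=\mu x \tag{2}
$$

the *fit of the targets* $t_\ell$. Then Eq. (1) says that $f(w)$ is the fit of the targets $b_\ell$.

## 3 Convergence analysis of BLS-QMEE

For a matrix, $\|\cdot\|_1$ is the induced $l_1$-norm, which equals the largest $l_1$-norm of a column, and $\delta_{\min}$ is the least eigenvalue. For $\nu>0$, let $B=\{w:\|w\|_1\le\nu\}$ and $r_\ell=\nu\|u_\ell\|_1+|b_\ell|$. Define

$$
m(\sigma)=\delta_{\min}\Big[\sum_\ell s_\ell \exp\!\Big(-\frac{r_\ell^2}{2\sigma^2}\Big)u_\ell u_\ell^{\mathrm T}\Big]+\mu .
$$

The functions in [2, Eqs. (21) and (22)] are exactly

$$
\varphi(\sigma)=\frac{\sqrt D}{m(\sigma)}\sum_\ell s_\ell|b_\ell|\,\|u_\ell\|_1, \tag{3}
$$

$$
\psi(\sigma)=\frac{\sqrt D}{\sigma^2m(\sigma)}\sum_\ell s_\ell r_\ell\|u_\ell\|_1\big(\nu\|u_\ell u_\ell^{\mathrm T}\|_1+|b_\ell|\,\|u_\ell\|_1\big). \tag{4}
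$$

Assume that $b_\ell u_\ell\ne0$ for some $\ell$. This is implicit in [2], since otherwise $f\equiv0$ and $\varphi(\sigma)=\nu$ has no solution.

**Theorem 1** (Zhang, Liu and Chen [2]). *Fix a codebook with some $b_\ell u_\ell\neq0$, and let $\lambda>0$, $\nu>0$ and $0<\tau<1$. The equations $\varphi(\sigma)=\nu$ and $\psi(\sigma)=\tau$ have unique solutions $\sigma^*$ and $\sigma^\dagger$. If $\sigma\ge\max\{\sigma^*,\sigma^\dagger\}$, then*

$$
\|f(w)\|_1\le\nu\quad\text{and}\quad\|\nabla_wf(w)\|_1\le\tau\qquad\text{for all }w\in B .
$$

*Proof.* The function $m$ is continuous and strictly increasing, because $\mu$ and the exponentials increase with $\sigma$. It tends to $\infty$ as $\sigma\to\infty$. It tends to $0$ as $\sigma\to0^+$, because $r_\ell>0$ whenever $u_\ell\ne0$. Hence $\varphi$ and $\psi$ decrease continuously and strictly from $\infty$ to $0$. The two roots therefore exist and are unique, and the hypothesis on $\sigma$ says that $\varphi(\sigma)\le\nu$ and $\psi(\sigma)\le\tau$.

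Fix $w\in B$, so that $|e_\ell(w)|\le r_\ell$. Let $x$ be the fit of any targets $t_\ell$. Taking the inner product of (2) with $x$ gives

$$
m(\sigma)\|x\|_2^2\overset{\text{(a)}}{\le}\sum_\ell g_\ell(u_\ell^{\mathrm T}x)^2+\mu\|x\|_2^2=x^{\mathrm T}\sum_\ell g_\ell t_\ell u_\ell\overset{\text{(b)}}{\le}\|x\|_2\sum_\ell s_\ell\|t_\ell u_\ell\|_1 . \tag{5}
$$

Here (a) uses $g_\ell\ge s_\ell\exp(-r_\ell^2/2\sigma^2)$, and (b) uses $g_\ell\le s_\ell$ and $\|x\|_\infty\le\|x\|_2$. Since $\|x\|_1\le\sqrt D\|x\|_2$, every fit satisfies

$$
\|x\|_1\le\frac{\sqrt D}{m(\sigma)}\sum_\ell s_\ell\|t_\ell u_\ell\|_1 . \tag{6}
$$

The vector $f=f(w)$ is the fit of the targets $b_\ell$, so (6) gives $\|f\|_1\le\varphi(\sigma)\le\nu$.

Now differentiate its normal equation $\sum_\ell g_\ell\,e_\ell(f)\,u_\ell=\mu f$ with respect to $w_k$. Since $\partial_kg_\ell=g_\ell\,u_{\ell k}\,e_\ell(w)/\sigma^2$, the result is

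$$
\sum_\ell g_\ell\,(t_\ell-u_\ell^{\mathrm T}\partial_kf)\,u_\ell=\mu\,\partial_kf,\qquad t_\ell=\frac{u_{\ell k}\,e_\ell(w)\,e_\ell(f)}{\sigma^2}. \tag{7}
$$

This is (2) again, so $\partial_kf$ is the fit of these targets. From $e_\ell(f)u_\ell=b_\ell u_\ell-u_\ell u_\ell^{\mathrm T}f$ and $\|f\|_1\le\nu$,

$$
\|t_\ell u_\ell\|_1\le\sigma^{-2}\,\|u_\ell\|_1\,r_\ell\,\big(|b_\ell|\,\|u_\ell\|_1+\nu\|u_\ell u_\ell^{\mathrm T}\|_1\big).
$$

Thus (6) gives $\|\partial_kf\|_1\le\psi(\sigma)\le\tau$ for every column $\partial_kf$ of the Jacobian. ∎

Convergence follows as in [2]. The ball $B$ is convex, so the mean value inequality shows that $f:B\to B$ is $\tau$-Lipschitz in the $l_1$-norm. By Banach's contraction theorem, $f$ has a unique fixed point $\bar w$ in $B$, and $\|w_t-\bar w\|_1\le\tau^t\|w_0-\bar w\|_1$ for every $w_0\in B$.

**Remark 1.** The same lines give sharper constants. Put $q_\ell=|b_\ell|+\nu\|u_\ell\|_\infty$, and let $\tilde m$ be $m$ with $q_\ell$ in place of $r_\ell$. Use $|e_\ell|\le q_\ell$ on $B$, $|u_{\ell k}|\le\|u_\ell\|_\infty$, and the Cauchy–Schwarz inequality in (b). Theorem 1 then holds with $\varphi$ and $\psi$ replaced by

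$$
\tilde\varphi=\frac{\sqrt D}{\tilde m}\sum_\ell s_\ell|b_\ell|\,\|u_\ell\|_2\le\varphi,\qquad
\tilde\psi=\frac{\sqrt D}{\sigma^2\tilde m}\sum_\ell s_\ell q_\ell^2\|u_\ell\|_\infty\|u_\ell\|_2\le\psi .
$$

**Remark 2.** The proof also works for $\lambda=0$, provided that the $u_\ell$ span $\mathbb R^D$ and $\nu>\lim_{\sigma\to\infty}\varphi(\sigma)$. In that case $m$ is positive and increases strictly from $0$ to a finite limit, both roots exist, and (5)–(7) are unchanged. Using only the zero code gives the MCC iteration of [4]. Using every sample as a code gives the MEE iteration of [5].

## 4 An example with a recomputed codebook

Algorithm 2 of [2] rebuilds the codebook at each step. Its quantizer starts with the zero code and reads the errors $y_i-a_iw$ in order. An error within $\epsilon$ of the nearest code is assigned to that code, and any other error becomes a new code. Theorem 1 applies to each codebook produced in this way. However, the iteration can switch between different contractions forever.

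**Proposition 1.** *Let $D=1$, $N=2$, $(a_1,y_1)=(-1,3)$, $(a_2,y_2)=(6,1)$, $\epsilon=3$, $\nu=1/10$ and $\lambda>0$. For all sufficiently large $\sigma$, the iteration with the codebook recomputed at each step fails to converge from every $w_0\in B$.*

*Proof.* The two errors are $3+w$ and $1-6w$.

For $-\nu\le w\le0$, both are assigned to the zero code. The pairs $(u_\ell,b_\ell)$ are $(-1,3)$ and $(6,1)$, each with count $2$. Let $f_-$ be the map (1) for this codebook.

For $0<w\le\nu$, the first error becomes a new code and the second is assigned to the zero code. The pairs are $(-1,3)$, $(6,1)$, $(0,0)$ and $(7,-2)$, each with count $1$. Let $f_+$ be the map (1) for this codebook.

Fix any $\tau\in(0,1)$, and take $\sigma\ge3$ above the thresholds of both codebooks. Then both maps send $B$ into $B$. On $B$, every $|e_\ell|$ is at most $3.1$, so $1/2<g_\ell/s_\ell\le1$.

Each map has the sign of its sum $\sum_\ell g_\ell b_\ell u_\ell$. For $f_-$ this sum exceeds $2(6/2-3)=0$, and for $f_+$ it is less than $6-14/2<0$. By compactness, there is $\kappa>0$ with $f_-\ge\kappa$ and $f_+\le-\kappa$ on $B$. The iterates $w_1,w_2,\dots$ therefore alternate in sign and satisfy $|w_t|\ge\kappa$. ∎

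The ridge initialization prescribed in [2] is $w_0=3/(37+\lambda)$ for these data, and it lies in $B$.

## 5 Conclusion

For a fixed codebook, the BLS-QMEE map and its partial derivatives solve the same ridge normal equation with different targets. The single bound (6) thus proves both parts of the theorem of Zhang, Liu and Chen with their thresholds. When the codebook is recomputed at every step, a large bandwidth alone does not guarantee convergence.
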